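\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Hk}{\mathcal H_k}
\newcommand{\Pn}{\mathcal P_n}
\newcommand{\cA}{\mathcal A}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\pr}{\operatorname{pr}}

\title{Active Level Set Estimation on a Continuous Search Space\\ with Exact Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Level set estimation asks where an expensive black-box function lies above or below a threshold. Under a Gaussian process prior, the C2LSE algorithm of Ngo et al.\ reaches tolerance $\eps$ and confidence parameter $\beta$ in $T=O(\beta^2\gamma_T/\eps^2)$ queries, where $\gamma_T$ is the maximum information gain of the whole search space. We show that, after a short warm start, $\gamma_T$ can be replaced by the number of degrees of freedom on the threshold boundary. For the squared exponential kernel in any dimension $d\ge2$, with noise variance $\sigma^2$, the number of queries is then
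\[
 (A(f)+o_P(1))\,\frac{\beta^2\sigma^2}{\eps^2}\left(\frac{2\log(1/\eps)}{\log\log(1/\eps)}\right)^{d-1},
\]
where $A(f)$ is an explicit area of the boundary. No consistent algorithm has a smaller leading constant. We also determine the optimal leading constant for classifying all points of the search space simultaneously. Both results extend to a family of kernels with rapidly decaying spectra.
\end{abstract}

\section{Introduction}
An engineer screening designs against a safety limit needs the whole set of designs that meet it. A practitioner validating a trained model likewise needs all the conditions under which its error stays acceptable. Both tasks are instances of \emph{level set estimation} (LSE): given a function $f$ and a threshold $h$, decide at each point whether $f$ is above or below $h$. Each evaluation may require a simulation or an experiment, so the number of evaluations is the main cost.

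\medskip\noindent\textbf{Related Works}

Gaussian process (GP) methods for active LSE go back to the Straddle heuristic (Bryan et al., 2005). Gotovos et al.\ (2013) and Bogunovic et al.\ (2016) gave guarantees on finite search spaces in terms of the maximum information gain $\gamma_T$. Also on finite sets, Mason et al.\ (2022) obtained instance-dependent bounds through experimental design, and Ishibashi et al.\ (2025) proposed a stopping rule based on posterior error probabilities.

For continuous spaces, Ngo et al.\ (2023) introduced C2LSE. Their main theorem gives pointwise confidence once $T/\gamma_T\ge C_1\beta^2/\eps^2$, provided that the latest acquisition value is the smallest so far. The later guarantees for randomized Straddle (Inatsu et al., 2024) and for trust regions (Ngo et al., 2026) are also governed by $\gamma_T/T$. For the squared exponential kernel, the sharp order of $\gamma_T$ is $(\log T)^{d+1}/(\log\log T)^d$ (Iwazaki, 2026; Janz et al., 2026). With $\Lambda=\log(1/\eps)$, these analyses therefore require order $\eps^{-2}\Lambda^{d+1}/(\log\Lambda)^d$ queries.

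Other works use the fact that only the threshold boundary matters. Shekhar and Javidi (2019) bound the error through a dimension of the near-threshold region, using smoothness of order at most one. Bachoc et al.\ (2021) study noiseless queries. Zheng et al.\ (2026) identify near-optimal regions of functions in a Mat\'ern reproducing kernel Hilbert space (RKHS). Their minimax bounds match up to logarithmic factors, and they also give a boundary-sensitive variant. For very smooth kernels, however, the logarithmic factors carry all the dependence on dimension and geometry.

To our knowledge, even the optimal order for the squared exponential kernel has thus remained an \emph{open problem}. We determine the order and the leading constant. Our contributions are:
\begin{itemize}
\item For general smooth kernels, C2LSE with a warm start satisfies the bound of Ngo et al.\ without its side condition. It also satisfies a bound whose main term depends only on the boundary (Theorem~\ref{thm:general}).
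\item For the squared exponential kernel, this saves a factor of order $\Lambda^2/\log\Lambda$. We compute the resulting constant and prove that it is optimal (Theorem~\ref{thm:conf}).
\item We replace the pointwise guarantee by one that holds at all points simultaneously, again with matching constants in the upper and lower bounds (Theorem~\ref{thm:acc}).
\end{itemize}

\section{Background}
The search space is $S=[-1,1]^d$ with $d\ge2$, and $\|\cdot\|_\infty$ is the supremum norm on $S$. Other boxes reduce to this one by rescaling.

\medskip\noindent\textbf{Gaussian Process}
Let $f\sim\mathrm{GP}(0,k)$ with $k(x,x)\le1$. A query $x_t$ returns $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. After $t$ queries, the posterior is a GP with mean $\mu_t$ and standard deviation $\sigma_t$. This remains true for adaptive queries and at finite stopping times.

Let $\Hk$ be the RKHS of $k$ on $S$, with norm $\|\cdot\|_k$. The posterior covariance is the reproducing kernel of $\Hk$ under the norm
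\[
 \|g\|_{(t)}^2=\|g\|_k^2+\sigma^{-2}\sum_{i\le t}g(x_i)^2 .
\]
If $U_t$ denotes the unit ball of this norm, then
\begin{equation}\label{eq:dual}
 \sigma_t(x)=\sup_{g\in U_t}|g(x)|.
\end{equation}
The same formula holds for the standard deviation of $f(x)-f(x')$. Conditioning further on exact values of $f$ at finitely many points restricts the supremum to those $g$ that vanish there.

\section{Proposed Method}
\subsection{Problem Statement}
\noindent\textbf{Active Level Set Estimation Problem}: Given $h\in\R$ and $\eps>0$, an algorithm chooses queries adaptively, possibly at random. It stops after an almost surely finite number $T$ of queries and returns a partition $(\hat H,\hat L,\hat M)$ of $S$.

The acquisition function of Ngo et al.\ (2023) is
\[
 a_{t+1}(x)=\frac{\sigma_t(x)}{w_t(x)},\qquad w_t(x)=\max(\eps,|\mu_t(x)-h|).
\]

\begin{definition}
The posterior at time $t$ is \emph{$(\eps,\beta)$-confident} if $\max_S a_{t+1}\le1/\beta$.
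\end{definition}

This is the property established in the proof of their main theorem. With $\Phi$ the standard normal distribution function, it implies that the posterior confidence $|P(f(x)>h)-P(f(x)<h)|$ is at least $2\Phi(\beta)-1$ wherever $|\mu_t(x)-h|\ge\eps$. Some such restriction is needed, since the confidence is zero where $\mu_t=h$.

\begin{definition}[Bogunovic et al., 2016; Ngo et al., 2023]
A partition is \emph{$2\eps$-accurate} for $f$ if $f>h$ on all of $\hat H$, $f<h$ on all of $\hat L$, and $|f-h|\le2\eps$ on all of $\hat M$.
\end{definition}

Algorithm~\ref{alg} first reduces the uncertainty everywhere to a coarse level $s$ and then follows C2LSE.

\begin{algorithm}[ht]
\caption{Warm-started C2LSE}\label{alg}
\KwIn{GP prior, threshold $h$, tolerance $\eps$, level $s$, a stopping rule.}
\lWhile{$\max_S\sigma_t>s$}{query a maximizer of $\sigma_t$}
\lWhile{the stopping rule is not met}{query a maximizer of $a_{t+1}$}
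\KwOut{$\hat H=\{\mu_t>h+\eps\}$, $\hat L=\{\mu_t<h-\eps\}$, $\hat M=\{|\mu_t-h|\le\eps\}$.}
\end{algorithm}

Ties are broken lexicographically, so the length $T_0$ of the first loop is deterministic. We consider two stopping times for the same sequence of queries:
\begin{itemize}
\item $\tau_\beta$ is the first $t\ge T_0$ at which the posterior is $(\eps,\beta)$-confident;
\item $\tau^\delta$ is the first $t\ge T_0$ at which the output is $2\eps$-accurate with posterior probability at least $1-\delta$. This rule is in the spirit of Wilson (2024) and Ishibashi et al.\ (2025).
\end{itemize}
The label of $x$ is correct whenever $|f(x)-\mu_t(x)|<w_t(x)$. At time $\tau_\beta$, each individual label is therefore correct with probability at least $2\Phi(\beta)-1$.

\section{Theoretical Analysis}
We first bound $\tau_\beta$ by a dimension attached to the boundary $\Gamma=\{x\in S:f(x)=h\}$. We then bound this dimension and show that no choice of queries does better.

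All limits are as $\eps\to0$ with $k,d,h,\sigma$ fixed, and $\Lambda=\log(1/\eps)$. Outside Lemmas~\ref{lem:sup}--\ref{lem:greedy}, constants and the meaning of ``small $\eps$'' may depend on the path $f$, but never on the queries or the noise. If an event is impossible for small $\eps$ for almost every $f$, then its probability tends to zero, by conditioning on $f$ and dominated convergence. We write $O(n^{-\infty})$ for a quantity that is $O(n^{-j})$ for every $j$.

\subsection{Preliminaries}
On the torus $(\R/2\pi\mathbb Z)^d$, put
\[
 \cos\theta=(\cos\theta_1,\dots,\cos\theta_d),\qquad F=f\circ\cos,\qquad \Sigma=\{F=h\},\qquad \Sigma_+=\Sigma\cap[0,\pi]^d .
\]
Thus $\Gamma=\cos\Sigma=\cos\Sigma_+$.

\begin{assumption}\label{as:smooth}
The unit ball of $\Hk$ is bounded in $C^2(S)$. Almost surely, $f$ is $C^1$ and $\nabla F\ne0$ on $\Sigma$.
\end{assumption}

Under this assumption, $\Sigma$ is a compact hypersurface without boundary, possibly empty. By compactness there are $c_f,u_f>0$ such that, whenever $|F(\theta)-h|\le u_f$, the function $f$ increases at rate at least $c_f$ along the $1$-Lipschitz curve
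\[
 u\mapsto\cos\big(\theta+u\nabla F(\theta)/|\nabla F(\theta)|\big),\qquad |u|\le u_f .
\]
We call this curve the \emph{transversal} through $\cos\theta$. The exact constants require a stronger assumption.

\begin{assumption}\label{as:entire}
We have $k(x,x')=\int e^{i\omega\cdot(x-x')}\hat k(\omega)\,d\omega$, where $\hat k$ is an even probability density satisfying $ce^{-C|\omega|^p}\le\hat k(\omega)\le Ce^{-c|\omega|^p}$ for some $p>1$ and $c,C>0$. In this case we set
\[
 \alpha=1-\frac1p,\qquad n_\eps=\frac{\Lambda}{\alpha\log\Lambda},\qquad N_\eps=\frac{\sigma^2}{\eps^2}\,n_\eps^{d-1}.
\]
\end{assumption}

Squared exponential kernels with arbitrary lengthscales have $p=2$, so that $n_\eps=2\Lambda/\log\Lambda$.

\begin{definition}
Let $B$ be the unit $\ell_1$ ball of $\R^d$. For $z\in\Sigma$, let $\pr_z$ be the orthogonal projection onto the tangent space $T_z\Sigma$. Let $\cA$ be the measure on $\Sigma$ whose density with respect to surface area is $\mathfrak a(z)=(2\pi)^{1-d}\vol_{d-1}(\pr_zB)$. The \emph{boundary area} is $A(f)=\cA(\Sigma_+)$.
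\end{definition}

Up to normalization, this is the area of Holmes and Thompson (1979) for the metric of Dubiner (1995), which on the cube is $\max_i|\arccos x_i-\arccos x_i'|$. For $d=2$, $A(f)$ is $1/\pi$ times the length of $\Gamma$ in this metric. For $\Gamma=\{x_1=0\}$ it equals $1/(d-1)!$.

\begin{definition}
Let $\mathcal G_s=\{g:\|g\|_k\le1,\ \|g\|_\infty\le s\}$. The \emph{boundary dimension} $D_s(\rho)$ is the least number of continuous linear functionals on $\Hk$ such that every $g\in\mathcal G_s$ annihilated by them has $|g|\le\rho$ on $\Gamma$.
\end{definition}

The maximum information gain is $\gamma_T=\max\frac12\log\det(I+\sigma^{-2}[k(x_i,x_j)]_{i,j\le T})$, with the maximum over $x_1,\dots,x_T\in S$. With $C_1=2/\log(1+\sigma^{-2})$, every sequence of queries satisfies
\begin{equation}\label{eq:info}
 \sum_{t\le T}\sigma_{t-1}^2(x_t)\le C_1\gamma_T
\end{equation}
(Srinivas et al., 2010, proof of Lemma 5.4). Put $\mathcal T(r)=\min\{T\ge1:T/\gamma_T\ge C_1/r^2\}$. The bound of Ngo et al.\ (2023) is $\mathcal T(\eps/\beta)$.

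\begin{lemma}\label{lem:sup}
Under Assumption~\ref{as:smooth}, condition on any data and put $X=f-\mu_t$. Let $\mathcal Y$ be a family of variables of the form $X(x)$ or $X(x)-X(x')$, each with standard deviation at most $v\in[\eps^2,1]$. For small $\eps$, uniformly in the data,
\[
 \E\sup_{Y\in\mathcal Y}|Y|\le Cv\sqrt\Lambda,\qquad P\Big(\sup_{Y\in\mathcal Y}|Y|>v\Lambda\Big)\le\eps^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:dual}, $X(x)-X(x')$ has standard deviation at most $C|x-x'|$. Hence $\mathcal Y$ is covered by $(C/r)^{2d}$ balls of radius $r\le1$ in $L^2$. Dudley's entropy bound gives the first claim, and the Borell--TIS inequality gives the second.
\end{proof}

The next bound is the finite-rank splitting of Vakili et al.\ (2021).

\begin{lemma}\label{lem:det}
Let $\psi_1,\dots,\psi_J$ be vectors in a Hilbert space, each with squared norm at most $m$ and within squared distance $r$ of a fixed subspace of dimension at most $D$. Then
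\[
 \log\det\Big(I+\sum_i\psi_i\otimes\psi_i\Big)\le D\log(1+Jm/D)+Jr .
\]
\end{lemma}
\begin{proof}
Projection onto the subspace and its complement splits the Gram matrix into positive semidefinite parts $G_1+G_2$. Here $G_1$ has rank at most $D$ and trace at most $Jm$, while $\operatorname{tr}G_2\le Jr$. Apply $\log\det(I+G_1+G_2)\le\log\det(I+G_1)+\operatorname{tr}G_2$ and Jensen's inequality.
\end{proof}

Let $\Pn$ be the real polynomials of total degree at most $n$, and let $g^{[n]}\in\Pn$ be the Taylor polynomial of $g$ at $0$.

\begin{lemma}\label{lem:poly}
Under Assumption~\ref{as:entire}:
\begin{enumerate}
\item[(a)] $\|g-g^{[n]}\|_\infty\le C^nn^{-\alpha n}\|g\|_k$ for $g\in\Hk$ and $n\ge1$.
\item[(b)] Fix $\kappa>0$. For large $n$ and every $P\in\Pn$ with $\|P\|_\infty\le1$, some $g\in\Hk$ has $\|g-P\|_\infty\le2e^{-n}$ and $\|g\|_k\le C_\kappa^nn^{(1+\kappa)\alpha n}$.
\item[(c)] Assumption~\ref{as:smooth} holds, $f$ is almost surely $C^\infty$, and $\gamma_T=O(\log^{d+1}T)$.
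\end{enumerate}
\end{lemma}
\begin{proof}
The elements of $\Hk$ are the restrictions to $S$ of functions $g(x)=\int e^{i\omega\cdot x}\hat g(\omega)\,d\omega$ with $\int|\hat g|^2/\hat k<\infty$. The squared norm is the least value of this integral.

(a) By Taylor's formula for $e^{i\omega\cdot x}$ and Cauchy--Schwarz, the remainder is at most
\[
 \frac{d^{(n+1)/2}}{(n+1)!}\Big(\int|\omega|^{2n+2}\hat k\Big)^{1/2}\|g\|_k\le C^nn^{n/p-n}\|g\|_k .
\]

(b) Expanding $P$ in products of Chebyshev polynomials shows that its monomial coefficients have absolute sum at most $C^n$. Put $b=n^{-\alpha}$ and $\Psi(y)=P(\arcsin(by)/b)$, with $\arcsin$ acting coordinatewise. For fixed $R\ge2$ and large $n$, $\Psi$ is holomorphic and bounded by $(2CR)^n$ on the polydisc of radius $R$. Its homogeneous part of degree $j$ is therefore bounded by $(2CR)^n(\max_i|y_i|/R)^j$.

Let $Q$ be the Taylor polynomial of $\Psi$ of degree $n'=\lceil(1+\kappa)n\rceil$. If $R=R(\kappa)$ is large enough, then $|Q-\Psi|\le(2CR)^nR^{-n'}\le e^{-n}$ on $S$. Also $|Q|\le C_\kappa^nb^{-n'}$ on $[-1/b,1/b]^d$. Define
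\[
 g(x)=Q\big(\sin(bx)/b\big)\prod_{i=1}^d\frac{\sin(e^{-n}x_i)}{e^{-n}x_i}.
\]
For $x\in S$ we have $\sin(bx)/b\in S$ and $\Psi(\sin(bx)/b)=P(x)$, and the product is $1+O(e^{-2n})$. This gives the error bound. Next, $\|g\|_{L^2(\R^d)}\le C_\kappa^nb^{-n'}$. The support of $\hat g$ lies in a ball of radius $O(bn')=O(n^{1/p})$, on which $\hat k\ge C_\kappa^{-n}$. Plancherel's theorem gives the norm bound.

(c) All spectral moments are finite, which gives the smoothness statements. By (b), some unit vector $g_0\in\Hk$ is positive on $S$. Write $f=\xi g_0+f_1$, with $\xi$ standard normal and independent of $f_1$. Then $F-h=(g_0\circ\cos)(\xi-G)$, where $G=((h-f_1)/g_0)\circ\cos$. By Sard's theorem, $\xi$ is almost surely a regular value of $G$, so $\nabla F\ne0$ on $\Sigma$.

Finally, by (a), each $k(x,\cdot)$ is within $C^nn^{-\alpha n}$ of the span of the representers of the $O(n^d)$ Taylor coefficients. Apply Lemma~\ref{lem:det} with $n=\lceil\log T\rceil$.
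\end{proof}

Since $\alpha n_\eps\log n_\eps\sim\Lambda$, we have for fixed $r>0$
\begin{equation}\label{eq:scale}
 n\sim rn_\eps\quad\Longrightarrow\quad n^{-\alpha n}=\eps^{r+o(1)}\quad\text{and}\quad C^n=\eps^{o(1)}.
\end{equation}

\subsection{Theoretical results}
In a fixed $D$-dimensional linear model, querying the point of largest variance asymptotically attains variance $D\sigma^2/T$ (Kiefer and Wolfowitz, 1960; Wynn, 1970). Liu et al.\ (2026) allow approximate maximization. We need a version that is uniform in $D$ and also allows the model to be only approximately $D$-dimensional.

\begin{lemma}\label{lem:greedy}
Let $\eta\in(0,1/4]$, $\zeta=\eta^2/20$, $\lambda>0$ and $D\ge1$. Let $\Psi$ be a set of vectors in a Hilbert space, each with squared norm at most $\zeta$ and within squared distance $\zeta\lambda$ of a fixed subspace of dimension at most $D$. For $\psi_1,\dots,\psi_T\in\Psi$, put
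\[
 V_t=I+\sum_{i\le t}\psi_i\otimes\psi_i,\qquad m_t=\sup_{\psi\in\Psi}\langle\psi,V_t^{-1}\psi\rangle,\qquad v_t=\langle\psi_{t+1},V_t^{-1}\psi_{t+1}\rangle .
\]
If $v_t\ge\max(\lambda,(1-\zeta)m_t)$ for all $0\le t<T$, then $T\le(1+4\eta)D/\lambda$.
\end{lemma}
\begin{proof}
Suppose that $T>(1+4\eta)D/\lambda$. Choose $0\le t<T$ maximizing $1/m_t-(1-\eta)t/D$, and write $m=m_t\in[\lambda,\zeta]$. The maximum is positive, so $t\le D/((1-\eta)\lambda)\le(1+2\eta)D/\lambda$.

Let $J=\lceil\eta D/m\rceil$ and $y=Jm/D$. Since $\eta D/m\ge1$, we have $y\in[\eta,2\eta]$, and hence $t+J<T$. The choice of $t$ gives
\[
 m_{t+j}\ge\frac{m}{1+(1-\eta)mj/D}\qquad(0\le j<J).
\]
Using $\log(1+v)\ge(1-\zeta)v$ on $[0,\zeta]$ and comparing the sum with an integral,
\[
 \log\frac{\det V_{t+J}}{\det V_t}=\sum_{j<J}\log(1+v_{t+j})\ge(1-2\zeta)D\int_0^y\frac{du}{1+(1-\eta)u}.
\]
On the other hand, $V_t^{-1/2}$ is a contraction. Lemma~\ref{lem:det}, applied to the vectors $V_t^{-1/2}\psi_{t+j+1}$, bounds the same quantity above by $D\log(1+y)+J\zeta\lambda\le D\log(1+y)+\zeta Dy$. Therefore
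\[
 3\zeta y\ge\int_0^y\Big(\frac1{1+(1-\eta)u}-\frac1{1+u}\Big)du\ge\frac{\eta y^2}{2(1+y)^2}\ge\frac29\eta^2y ,
\]
which contradicts $\zeta=\eta^2/20$.
\end{proof}

After the warm start, C2LSE nearly maximizes the variance over a thin band around $\Gamma$. This yields our general bound.

\begin{theorem}\label{thm:general}
Under Assumption~\ref{as:smooth}, Algorithm~\ref{alg} satisfies the following.
\begin{enumerate}
\item[(a)] $T_0<\mathcal T(s)$. If $s\ge\eps/\beta$, then $\tau_\beta<\mathcal T(\eps/\beta)$ on every run.
\item[(b)] Let $\eps\le s\le\eps^{3/4}$ and $0<\beta\le\Lambda$, and fix $\eta\in(0,1/4]$. The event
$\mathcal E=\{\|\mu_t-f\|_\infty\le\Lambda s\text{ for all }t\ge T_0\}$
has probability tending to one. On $\mathcal E$, for small $\eps$,
\[
 \tau_\beta\le T_0+(1+4\eta)\,\frac{\beta^2\sigma^2}{\eps^2}\,D_s\Big(\frac{\eta\eps}{5\beta}\Big).
\]
\end{enumerate}
\end{theorem}
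\begin{proof}
(a) Queries in the first loop have $\sigma_{t-1}(x_t)>s$. Later queries up to time $\tau_\beta$ have $\sigma_{t-1}(x_t)>\eps/\beta$. By \eqref{eq:info}, the first $\mathcal T(r)$ queries cannot all have standard deviation above $r$.

(b) Put $W=\|f-\mu_{T_0}\|_\infty$, and let $\mathcal F_t$ be generated by the first $t$ observations. For $t\ge T_0$ we have $\|\mu_t-f\|_\infty\le W+\E[W\mid\mathcal F_t]$. Markov's and Doob's inequalities and Lemma~\ref{lem:sup} give $P(\mathcal E^c)\le4\E W/(\Lambda s)=O(\Lambda^{-1/2})$.

Work on $\mathcal E$, and let $Z=\{x:|f(x)-h|\le2\Lambda s\}$. For $T_0\le t<\tau_\beta$, the inequality $a_{t+1}(x_{t+1})>1/\beta$ gives $|\mu_t(x_{t+1})-h|<\beta s$. Hence $x_{t+1}\in Z$. If $\Gamma$ is empty, then so is $Z$ for small $\eps$, and $\tau_\beta=T_0$.

Otherwise, apply the intermediate value theorem along transversals. Each $x\in Z$ is within $O(\Lambda s)$ of $\Gamma$, and also of $\{\mu_t=h\}$ for every $t\ge T_0$. The Landau--Kolmogorov inequality $\|\nabla g\|_\infty^2\le C\|g\|_\infty\|g\|_{C^2}$ shows that all $g\in\mathcal G_s$ are $C\sqrt s$-Lipschitz. Over these distances they therefore change by at most
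\[
 \Delta=O(\Lambda s^{3/2})=O(\Lambda\eps^{9/8})=o(\eps/\beta).
\]
For $t\ge T_0$ we have $U_t\subset\mathcal G_s$, so by \eqref{eq:dual} the same holds for $\sigma_t$. Since $a_{t+1}=\sigma_t/\eps$ on $\{\mu_t=h\}$,
\begin{equation}\label{eq:band}
 \sup_Z\sigma_t-\Delta\le\eps\max_Sa_{t+1}\le\sigma_t(x_{t+1})\qquad(t\ge T_0).
\end{equation}

Equip $\Hk$ with $\|\cdot\|_{(T_0)}$, and let $\psi(x)$ represent the functional $g\mapsto g(x)/\sigma$. We apply Lemma~\ref{lem:greedy} to the queries of the second loop, with $\Psi=\psi(Z)$ and $\lambda=\eps^2/(\beta\sigma)^2$. Here $\langle\psi(x),V_t^{-1}\psi(x)\rangle=\sigma_{T_0+t}^2(x)/\sigma^2$. The squared norms are at most $s^2/\sigma^2\le\zeta$. Before stopping we have $v_t>\lambda$, and so \eqref{eq:band} gives $v_t\ge(1-\zeta)m_t$.

Finally, take the span of the representers of the functionals defining $D=D_s(\eta\eps/(5\beta))$. Every unit vector $g$ orthogonal to this span lies in $\mathcal G_s$, so $|g|\le\eta\eps/(5\beta)+\Delta\le\sigma\sqrt{\zeta\lambda}$ on $Z$. Thus $\Psi$ is within distance $\sqrt{\zeta\lambda}$ of the span. If $D\ge1$, the lemma gives the claim. If $D=0$, no point of $Z$ has $v_t>\lambda$, so $\tau_\beta=T_0$.
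\end{proof}

\begin{remark}
For a Mat\'ern kernel with non-integer smoothness $\nu>2$, Assumption~\ref{as:smooth} follows from Bulinskaya's lemma on each face of $S$. The unit ball of $\Hk$ is bounded in $C^\nu$. Using Taylor coefficients on a $c\rho^{1/\nu}$-net of $\Gamma$ gives $D_s(\rho)=O(\rho^{-(d-1)/\nu})$. The same argument on $S$, with Lemma~\ref{lem:det}, gives $\mathcal T(r)=\tilde O(r^{-2-d/\nu})$. For fixed $\beta$ and $s=\eps^{3/4}$, part (b) thus gives $O(\eps^{-2-(d-1)/\nu})$ queries, whereas part (a) gives $\tilde O(\eps^{-2-d/\nu})$.
\end{remark}

\emph{From now on, Assumption~\ref{as:entire} holds, $s=\eps\Lambda^d$ and $A=A(f)$.} By Lemma~\ref{lem:poly}(c),
\begin{equation}\label{eq:warm}
 T_0=O(s^{-2}\Lambda^{d+1})=o(\eps^{-2}).
\end{equation}
We bound the boundary dimension by counting local frequencies, an idea familiar from the sampling theory of band-limited functions (Landau, 1967).

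\begin{lemma}\label{lem:dim}
For fixed $c>0$, almost surely $\limsup D_s(c\eps/\Lambda)/n_\eps^{d-1}\le A$.
\end{lemma}
\begin{proof}
Fix $\kappa>0$. In a chart $u\mapsto\Theta(u)$ of $\Sigma$, the measure $\cA$ has the continuous density $(2\pi)^{1-d}\vol(\Theta'(u)^\top B)$. Split $\Sigma_+$ into finitely many Borel pieces, each relatively compact in a chart. Cover each piece by small open cubes of nearly the same total measure, and extract a finite subcover of $\Sigma_+$. This gives closed cubes $Q_i\subset\R^{d-1}$, charts $\Theta_i$, and symmetric convex bodies $W_i$ such that
\[
 \Theta_i'(u)^\top B\subset\operatorname{int}W_i\quad(u\in Q_i),\qquad (2\pi)^{1-d}\sum_i\vol(Q_i)\vol(W_i)<A+\kappa .
\]
Choose $\chi_i\in C_c^\infty(\operatorname{int}Q_i)$ such that the sets $\Theta_i(\{\chi_i=1\})$ still cover $\Sigma_+$.

For $P\in\Pn$, expand $\chi_i(u)P(\cos\Theta_i(u))$ in a Fourier series on $Q_i$. Require the coefficients with frequency $\omega\in nW_i$ to vanish. The frequency lattice has covolume $(2\pi)^{d-1}/\vol(Q_i)$, and opposite frequencies have conjugate coefficients. For large $n$, we have therefore imposed at most $(A+\kappa)n^{d-1}$ real linear conditions.

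To bound the other coefficients, write $P(\cos\theta)=\sum_{j\in nB\cap\mathbb Z^d}c_je^{ij\cdot\theta}$, where $|c_j|\le\|P\|_\infty$. For $\omega\notin nW_i$, the phase $j\cdot\Theta_i(u)-\omega\cdot u$ has gradient of norm at least $c'(n+|\omega|)$ on $Q_i$. Its derivatives of each fixed positive order are $O(n+|\omega|)$. Repeated integration by parts bounds the coefficient at $\omega$ by $C_rn^d(n+|\omega|)^{-r}\|P\|_\infty$ for every $r$. Summing over $\omega$, the conditions imply $\sup_\Gamma|P|=O(n^{-\infty})\|P\|_\infty$.

Take $n=\lceil(1+\kappa)n_\eps\rceil$ and impose these conditions on $P=g^{[n]}$, for $g\in\mathcal G_s$. Lemma~\ref{lem:poly}(a) and \eqref{eq:scale} give $\|g-P\|_\infty\le\eps^{1+\kappa/2}$. Hence
\[
 \sup_\Gamma|g|\le O(n^{-\infty})\,s+\eps^{1+\kappa/2}\le c\eps/\Lambda
\]
for small $\eps$. Let $\kappa\to0$.
\end{proof}

A competing algorithm may query anywhere in $S$, and queries far from $\Gamma$ do carry information about it. The lower bound therefore needs test functions whose average square is small at \emph{every} point of $S$.

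\begin{lemma}\label{lem:peak}
Let $A>0$ and $\kappa\in(0,1)$. There is a compact set $K\subset\Sigma_+$ with $\cA(K)\ge(1-\kappa)A$ and, for large $n$, polynomials $P_z\in\Pn$ for $z\in K$, such that, uniformly in $z$,
\begin{gather}
 P_z(\cos z)=1+O(n^{-\infty}),\qquad |P_z(\cos\theta)|\le C_r(1+n|\theta-z|)^{-r}\quad(r\ge0,\ \theta\in[0,\pi]^d),\label{eq:peak}\\
 \int_KP_z(x)^2\,\cA(dz)\le(1+\kappa)n^{1-d}\quad\text{for all }x\in S.\label{eq:energy}
\end{gather}
\end{lemma}
\begin{proof}
\emph{A flat boundary.} Fix $z\in\Sigma$ and a small $b>0$. Lift the uniform distribution on $(1-b)\pr_zB$ to the midpoints of the chords of $(1-b)B$ that are normal to $T_z\Sigma$. Convolve the result with a smooth even probability density supported in $bB$. We obtain a smooth even probability density $\varphi$ supported in $B$. Its marginal $\bar\varphi$ on $T_z\Sigma$ is at most $1/\vol((1-b)\pr_zB)$.

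The function $q(\theta)=\int e^{i\omega\cdot\theta}\varphi(\omega)\,d\omega$ is real and Schwartz, with $q(0)=1$. Its restriction to any translate of $T_z\Sigma$ is the Fourier integral of a function bounded in modulus by $\bar\varphi$. By Plancherel's theorem, for $b$ small enough,
\begin{equation}\label{eq:flat}
 \mathfrak a(z)\sup_{v\in\R^d}\int_{T_z\Sigma}q(v+u)^2du\le\vol(\pr_zB)\int\bar\varphi^2\le(1-b)^{1-d}<1+\kappa/2 .
\end{equation}
Since $q$ is Schwartz, the left side is continuous in $z$ for this fixed $q$. It therefore stays below $1+\kappa/2$ in a neighbourhood of $z$.

\emph{Patching.} On a wall $\theta_i\in\{0,\pi\}$ we have $\partial_iF=0$, so $\Sigma$ meets the wall transversally, in a null set. By inner regularity there are finitely many disjoint compact sets $K_i\subset\Sigma\cap(0,\pi)^d$, each inside one of the above neighbourhoods, whose union $K$ has measure at least $(1-\kappa)A$. For $z\in K_i$, let $q_z$ be the function $q$ of that neighbourhood. Consider
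\[
 I(\theta)=n^{d-1}\int_Kq_z(n(\theta-z))^2\,\cA(dz).
\]
Balls of radius $r$ have $\cA$-measure $O(r^{d-1})$. By rapid decay, the region $|z-\theta|>R/n$ contributes $O(1/R)$, uniformly in $n$ and $\theta$.

For fixed $R$ and large $n$, the remaining ball meets at most one $K_i$. Suppose it contains $z_0\in K_i$. Inside the ball, $\Sigma$ is a graph of height $O(R^2/n^2)$ over its tangent plane at $z_0$, and $\cA$ has density $\mathfrak a(z_0)+o(1)$ in this chart. After rescaling by $n$, \eqref{eq:flat} bounds the contribution of the ball by $1+\kappa/2+o(1)$. Taking $R$ large gives $\sup_\theta I(\theta)\le1+3\kappa/4$ for large $n$.

\emph{Passing to polynomials.} With $e\theta$ denoting the coordinatewise product, define
\[
 P_z(\cos\theta)=\sum_{e\in\{\pm1\}^d}\ \sum_{j\in\mathbb Z^d}q_z\big(n(e\theta+2\pi j-z)\big).
\]
By Poisson summation, the right side is a trigonometric polynomial with frequencies in $nB$. It is even in each coordinate, so it defines an element of $\Pn$. For $\theta\in[0,\pi]^d$, every term other than $e=(1,\dots,1)$, $j=0$ has $e\theta+2\pi j\notin(0,\pi)^d$. Since $K$ is compact in this open cube, those terms sum to $O(n^{-\infty})$. Both \eqref{eq:peak} and \eqref{eq:energy} follow.
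\end{proof}

These polynomials show that every set of queries leaves many uncertain points on the boundary.

\begin{lemma}\label{lem:hard}
Let $A>0$ and $\eta\in(0,1)$. For small $\eps$, the following holds for every $\bar T\ge\eps^{-2}$ and all queries $x_1,\dots,x_T\in S$ with $T\le\bar T$. There are $m\ge n_\eps^{(d-1)(1-\eta)}$ points $z_1,\dots,z_m\in\Sigma_+$ such that, for all $x_i'\in S$ with $|x_i'-\cos z_i|\le\sqrt\eps$, a centred GP $X$ with the posterior covariance satisfies
\[
 \operatorname{Var}\big(X(x_i')\mid X(x_j'),\,j\ne i\big)\ge(1-\eta)\frac{\sigma^2An_\eps^{d-1}}{\bar T}\qquad(1\le i\le m).
\]
\end{lemma}
\begin{proof}
Fix $\kappa$ small in terms of $\eta$, and apply Lemma~\ref{lem:peak} with $n=\lfloor(1-\kappa)n_\eps\rfloor$. Put
\[
 E=\frac{(1+\kappa)\bar Tn^{1-d}}{(1-2\kappa)A}.
\]
By \eqref{eq:energy} and Markov's inequality, the set of $z\in K$ with $\sum_tP_z(x_t)^2\le E$ has measure at least $\kappa A$. Let $z_1,\dots,z_m$ be a maximal $n^{\kappa-1}$-separated subset of it. Then $cn^{(d-1)(1-\kappa)}\le m\le Cn^d$.

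By \eqref{eq:peak}, the $P_{z_i}$ are uniformly bounded and $P_{z_i}(\cos z_j)=\mathbf 1_{i=j}+O(n^{-\infty})$. By the Markov brothers' inequality they are $O(n^2)$-Lipschitz, so the same estimate holds at $x_j'$. Lemma~\ref{lem:poly}(b) and \eqref{eq:scale} give functions in $\Hk$ that are uniformly within $O(e^{-n})$ of the $P_{z_i}$ and have norm at most $\eps^{-1+\kappa^2/2}$. Their matrix of values at the $x_j'$ is $I+O(n^{-\infty})$. Multiplying by its inverse gives $g_i\in\Hk$ with
\[
 g_i(x_j')=\mathbf 1_{i=j},\qquad \|g_i-P_{z_i}\|_\infty=O(n^{-\infty}),\qquad \|g_i\|_k\le2\eps^{-1+\kappa^2/2}.
\]
Since $\bar T\ge\eps^{-2}$,
\[
 \|g_i\|_{(T)}^2\le4\eps^{-2+\kappa^2}+\sigma^{-2}\big(E+\bar T\,O(n^{-\infty})\big)=(1+o(1))E/\sigma^2 .
\]
By the conditional form of \eqref{eq:dual}, the variance in the statement is at least $\|g_i\|_{(T)}^{-2}$. This proves the claim if $\kappa$ is small enough.
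\end{proof}

We can now give the exact cost of the confidence guarantee. Call a family of algorithms, indexed by $\eps$, \emph{consistent} if $\|\mu_T-f\|_\infty\to0$ in probability.

\begin{theorem}\label{thm:conf}
Under Assumption~\ref{as:entire}, fix $\beta>0$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} with $s=\eps\Lambda^d$, stopped at $\tau_\beta$, is consistent, and
\[
 \frac{\tau_\beta}{\beta^2N_\eps}\longrightarrow A(f)\quad\text{in probability}.
\]
\item[(b)] Every consistent family that stops with an $(\eps,\beta)$-confident posterior satisfies
$P\big(T<(1-\eta)A(f)\beta^2N_\eps\big)\to0$ for each $\eta\in(0,1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Consistency of Algorithm~\ref{alg} follows from $P(\mathcal E)\to1$. Theorem~\ref{thm:general}, \eqref{eq:warm} and Lemma~\ref{lem:dim} show that
\begin{equation}\label{eq:upper}
 \tau_\beta\le(A+o(1))\beta^2N_\eps\quad\text{on }\mathcal E .
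\end{equation}
This holds for fixed $\beta$, and also uniformly for $1\le\beta\le\Lambda$. It remains to prove (b), which supplies the other half of (a).

On the data-dependent set $\{\mu_T=h\}$ we have $\sigma_T\le\eps/\beta$. By Lemma~\ref{lem:sup}, with probability tending to one, $|f-h|\le\Lambda\eps/\beta$ on this whole set. By consistency, $\|\mu_T-f\|_\infty<c_fu_f$ with probability tending to one. On these two events, the transversal through each point of $\Gamma$ contains a zero of $\mu_T-h$, at a parameter $|u|\le\Lambda\eps/(\beta c_f)\le\sqrt\eps$.

Suppose also that $T<\bar T=(1-\eta)A\beta^2N_\eps$, which forces $A>0$. Apply Lemma~\ref{lem:hard} with $\eta/2$, taking these zeros as the $x_i'$. For small $\eps$ we get
\[
 \frac{\eps^2}{\beta^2}\ge\sigma_T^2(x_1')\ge\frac{1-\eta/2}{1-\eta}\cdot\frac{\eps^2}{\beta^2},
\]
which is impossible.
\end{proof}

\begin{remark}
Consistency cannot be dropped from (b). If $|h|\ge\beta$, the prior is already $(\eps,\beta)$-confident, although $f$ may cross $h$. A pointwise guarantee can thus miss whole components of a level set. The next theorem excludes such errors, and its lower bound needs no consistency assumption.
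\end{remark}

\begin{theorem}\label{thm:acc}
Under Assumption~\ref{as:entire}, let $\delta=\delta(\eps)\in[\eps,1]$ and $\ell=\log(n_\eps^{d-1}/\delta)$. Fix $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} with $s=\eps\Lambda^d$, stopped at $\tau^\delta$, is $2\eps$-accurate with probability at least $1-\delta$, and
\[
 P\big(\tau^\delta\le(A(f)+\eta)\,2\ell N_\eps\big)\to1 .
\]
\item[(b)] Every family of algorithms that is $2\eps$-accurate with probability at least $1-\delta$ satisfies
\[
 P\big(\text{the output is $2\eps$-accurate and }T<(1-\eta)A(f)\,2\ell N_\eps\big)\to0 .
\]
\end{enumerate}
In particular, if $\delta\to0$, then $\tau^\delta/(2\ell N_\eps)\to A(f)$ in probability.
\end{theorem}
\begin{proof}
(a) Theorem~\ref{thm:general}(a), applied with arbitrarily large $\beta$, gives $\inf_t\max_Sa_t=0$. By Doob's inequality, $\sup_t\|\mu_t\|_\infty$ is almost surely finite. Hence $\max_S\sigma_t$ decreases to zero, and by Dudley's bound the posterior probability of $\|f-\mu_t\|_\infty<\eps$ tends to one. So $\tau^\delta$ is finite, and the accuracy claim follows from its definition.

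Fix $\kappa\in(0,1/4]$ and put $\beta=(1+\kappa)^3\sqrt{2\ell}$, which lies in $[1,\Lambda]$ for small $\eps$. By \eqref{eq:upper}, and since $\kappa$ is arbitrary, it suffices to show that $\tau^\delta\le\tau_\beta$ on $\mathcal E$ for small $\eps$. Fix a realization in $\mathcal E$ and put $t=\tau_\beta$. Let $X$ be a fresh centred GP with the posterior covariance at time $t$. We show that $|X|<w_t$ on all of $S$ with probability at least $1-\delta$. The sets $Z$ and $\Sigma$ are fixed in this calculation.

Outside the band $Z$ we have $w_t>\Lambda s$. By Lemma~\ref{lem:sup}, $\|X\|_\infty\le\Lambda s$ except with probability $\eps^2$. On $Z$, \eqref{eq:band} gives $\sigma_t\le v:=(1+\kappa)\eps/\beta$.

Next we bound the increments of $X$ along the boundary. Let $g\in U_t$, $n=\lceil3n_\eps/2\rceil$ and $G=g^{[n]}\circ\cos$. Then $\|g-g^{[n]}\|_\infty\le\eps^{5/4}$, so $|G|\le2v$ on $\Sigma$ and $|G|\le2s$ on the torus. Bernstein's inequality for trigonometric polynomials gives $\|G\|_{C^j(\Sigma)}\le C_jn^js$. By the Landau--Kolmogorov inequality on the compact manifold $\Sigma$,
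\[
 \|G\|_{C^1(\Sigma)}\le C_j\|G\|_{C^0(\Sigma)}^{1-1/j}\|G\|_{C^j(\Sigma)}^{1/j}\le C_j'\,vn\,(s/v)^{1/j}\le vn_\eps^{1+\kappa/2}.
\]
The last step holds for a large fixed $j$, because $s/v\le\Lambda^{d+1}$. Thus, if $z,z'\in\Sigma$ are at geodesic distance $r$, the standard deviation of $X(\cos z)-X(\cos z')$ is at most $vn_\eps^{1+\kappa/2}r+2\eps^{5/4}$.

Take geodesic nets of $\Sigma$ with meshes $n_\eps^{-1-\kappa}$ and $\Lambda^{-4}$. Their images $\mathcal N_1,\mathcal N_2\subset\Gamma$ have sizes $O(n_\eps^{(d-1)(1+\kappa)})$ and $O(\Lambda^{4d})$. We use three estimates.
\begin{itemize}
\item Each $x\in Z$ can be linked to a point of $\mathcal N_2$ by an increment with standard deviation at most $\Delta+vn_\eps^{1+\kappa/2}\Lambda^{-4}+2\eps^{5/4}\le\eps/\Lambda^2$. By Lemma~\ref{lem:sup}, all these increments have modulus at most $\eps/\Lambda$, except with probability $\eps^2$.
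\item Each point of $\mathcal N_2$ can be linked to $\mathcal N_1$ by an increment with standard deviation at most $2vn_\eps^{-\kappa/2}$. All these increments have modulus at most $\kappa\eps/4$, except with probability $O(\Lambda^{4d})\exp(-c\ell n_\eps^\kappa)=o(\delta)$.
\item On $\mathcal N_1$ we have $|X|\le\eps/(1+\kappa)$, except with probability $O(n_\eps^{(d-1)(1+\kappa)})e^{-(1+\kappa)^2\ell}=o(\delta)$.
\end{itemize}
The three bounds sum to less than $\eps\le w_t$. The total exceptional probability is $2\eps^2+o(\delta)\le\delta$. This proves (a).

(b) Let $\varpi$ be the posterior probability that the output is accurate, given the data and the internal randomness of the algorithm. Then $\E[1-\varpi]\le\delta$. Put $M=n_\eps^{(d-1)\eta/4}$.

Consider a realization in which the output is accurate for $f$ and $T<\bar T=(1-\eta)A\,2\ell N_\eps$. We claim that $\varpi\le e^{-\delta M}$ if $\eps$ is small. Take $z_1,\dots,z_m$ from Lemma~\ref{lem:hard} with parameter $\eta/4$. By accuracy, $\cos z_i\notin\hat H$. The transversal through $\cos z_i$ reaches $\{f>h+2\eps\}\subset\hat H$ at a parameter $O(\eps)$. It therefore contains a point $x_i'$ of the boundary of $\hat H$ relative to $S$, within $\sqrt\eps$ of $\cos z_i$.

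Each $x_i'$ is a limit both of points in $\hat H$ and of points in $\hat L\cup\hat M$. Hence \emph{every} continuous function for which this output is accurate takes a value in $[h,h+2\eps]$ at each $x_i'$. So $\varpi$ is at most the posterior probability of these $m$ interval constraints. This bound holds for any such tuple of boundary points, so it does not matter that we used $f$ to find them.

By Lemma~\ref{lem:hard}, each of the $m$ values has conditional variance at least $v^2$ given the preceding ones, where
\[
 \frac{\eps^2}{v^2}=2\ell\,\frac{1-\eta}{1-\eta/4}\le2\ell(1-3\eta/4).
\]
A Gaussian variable with variance at least $v^2$ misses any interval of length $2\eps$ with probability at least $2\Phi(-\eps/v)$. Since $\ell\to\infty$, this is at least $e^{-(1-\eta/2)\ell}$ for small $\eps$. Therefore
\[
 \varpi\le\exp\big(-me^{-(1-\eta/2)\ell}\big)\le\exp\big(-M\delta^{1-\eta/2}\big)\le e^{-\delta M},
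\]
as claimed. The probability in (b) is consequently at most $o(1)$ plus
\[
 P\big(\text{accurate},\ \varpi\le e^{-\delta M}\big)=\E\big[\varpi\,\mathbf 1\{\varpi\le e^{-\delta M}\}\big]\le\frac{\E[1-\varpi]}{e^{\delta M}-1}\le\frac1M\to0 .\qedhere
\]
\end{proof}

Theorem~\ref{thm:acc} shows that simultaneous accuracy costs as much as pointwise confidence with $\beta^2=2\log(n_\eps^{d-1}/\delta)$. For the squared exponential kernel and fixed $\delta<1$, the leading term is
\[
 2^d(d-1)\,A(f)\,\frac{\sigma^2}{\eps^2}\,\frac{(\log(1/\eps))^{d-1}}{(\log\log(1/\eps))^{d-2}} .
\]
Taking $\delta=1$ in (b) shows that this threshold is sharp: for any algorithm, the probability of succeeding with a fixed fraction fewer queries tends to zero. The threshold is smaller, by a factor of order $(\Lambda/\log\Lambda)^2$, than the information gain bound for the weaker pointwise guarantee.

\section{Conclusion}
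After a warm start, the cost of C2LSE is controlled by the threshold boundary. For squared exponential and related kernels, it attains the optimal leading constant for both pointwise confidence and simultaneous accuracy, without knowing the boundary or its area. The exact constants are asymptotic in $\eps$, and they assume a known prior and exact maximization of the acquisition function. We have not determined whether C2LSE attains them without a warm start, or what they are for kernels outside Assumption~\ref{as:entire}.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

F. Bachoc, T. Cesari, S. Gerchinovitz (2021). The sample complexity of level set approximation. AISTATS.

I. Bogunovic, J. Scarlett, A. Krause, V. Cevher (2016). Truncated variance reduction: a unified approach to Bayesian optimization and level-set estimation. NIPS.

B. Bryan, J. Schneider, R. Nichol, C. Miller, C. Genovese, L. Wasserman (2005). Active learning for identifying function threshold boundaries. NIPS.

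M. Dubiner (1995). The theory of multi-dimensional polynomial approximation. \emph{J. Anal. Math.} 67.

A. Gotovos, N. Casati, G. Hitz, A. Krause (2013). Active learning for level set estimation. IJCAI.

R. D. Holmes, A. C. Thompson (1979). $N$-dimensional area and content in Minkowski spaces. \emph{Pacific J. Math.} 85.

Y. Inatsu, S. Takeno, K. Kutsukake, I. Takeuchi (2024). Active learning for level set estimation using randomized straddle algorithms. arXiv:2408.03144.

H. Ishibashi, K. Matsui, K. Kutsukake, H. Hino (2025). An $(\epsilon,\delta)$-accurate level set estimation with a stopping criterion. arXiv:2503.20272.

S. Iwazaki (2026). Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere. arXiv:2602.17940.

D. Janz, A. Akhavan, A. B. Tsybakov (2026). Maximum effective dimension and information gain. arXiv:2608.24450.

J. Kiefer, J. Wolfowitz (1960). The equivalence of two extremum problems. \emph{Canad. J. Math.} 12.

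H. J. Landau (1967). Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Math.} 117.

Y. Liu, V. Y. F. Tan, Y. Xu (2026). Sampling allocation of LinUCB: optimal design limits in the small-gap regime. arXiv:2610.06213.

B. Mason, R. Camilleri, S. Mukherjee, K. Jamieson, R. Nowak, L. Jain (2022). Nearly optimal algorithms for level set estimation. AISTATS.

G. Ngo, D. Nguyen, D. Phan-Trong, S. Gupta (2023). Active level set estimation for continuous search space with theoretical guarantee. ACML; arXiv:2402.16237.

G. Ngo, D. Phan Trong, D. Nguyen, S. Gupta (2026). High-dimensional level set estimation with trust regions and double acquisition functions. AISTATS; arXiv:2602.12391.

S. Shekhar, T. Javidi (2019). Multiscale Gaussian process level set estimation. AISTATS.

N. Srinivas, A. Krause, S. Kakade, M. Seeger (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. ICML; arXiv:0912.3995.

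S. Vakili, K. Khezeli, V. Picheny (2021). On information gain and regret bounds in Gaussian process bandits. AISTATS.

J. T. Wilson (2024). Stopping Bayesian optimization with probabilistic regret bounds. NeurIPS.

H. P. Wynn (1970). The sequential generation of $D$-optimum experimental designs. \emph{Ann. Math. Statist.} 41.

Y. Zheng, H. Wang, W. Wang, S. H. Ng (2026). Simultaneous near-optimal region identification in continuous simulation optimization: minimax complexity and adaptive sampling. arXiv:2611.13489.

\endgroup
\end{document}
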